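\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\spr}{spr}

\title{Long-Run Inter-Event Times in Self-Triggered Boundary Control\\ of Coupled $2\times2$ Linear Hyperbolic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The observer-based self-triggered control (STC) of Somathilake, Rathnayake and Diagne for $2\times2$ hyperbolic PDEs computes its waiting times from a coarse growth estimate, and is regarded as conservative. We ask what these waiting times do in the long run. Let $\gamma$ be half the decay constant of the trigger's dynamic variable. Call a period \emph{marginal} if the periodically sampled loop has a mode that decays at exactly the rate $\gamma$. The first marginal period, $h_\gamma$, is the exact limit of periodic sampling at that rate. Suppose that the model is exact, that $\gamma$ is below the continuous-time decay rate, and that the certified dwell-time is below $h_\gamma$. We prove that, when the growth exponent used by the trigger is sufficiently \emph{large}, the lower limit of the inter-event times of every solution lies within a prescribed distance of a marginal period or above a prescribed bound. Thus the conservatism of the estimate is transient. We then design a trigger that uses only the input holding error and a lower bound on the continuous-time decay rate. Even under model mismatch, it achieves any smaller asymptotic decay rate $\gamma$, and the lower limit of its inter-event times is exactly a marginal period or infinity. Under a nondegeneracy condition the inter-event times converge to that value. For the linearized Saint-Venant canal whose certified dwell-time is $0.133$\,s, we prove that there is exactly one marginal period, and that it lies between $19$\,s and $26$\,s.
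\end{abstract}

\section{Introduction}

Water in a canal, gas in a pipeline and traffic on a freeway are modeled by hyperbolic PDEs that are actuated at a boundary. The actuator is often remote and is moved only at isolated instants. A basic figure of merit for a controller is therefore the time it leaves between these instants.

\subsection{Sampled-data boundary control of hyperbolic PDEs}

Backstepping provides stabilizing boundary feedback laws and observers for $2\times2$ linear hyperbolic systems \cite{VKC}. Such laws remain stabilizing under sufficiently fast sampling. This was shown for scalar transport equations in \cite{KK} and for $2\times2$ systems in \cite{Davo}; an operator-theoretic treatment of fast sampling is given in \cite{LRT}. The admissible periods in \cite{KK,Davo} come from sufficient conditions. The exact limit is a spectral quantity, and computing it requires an exact model.

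\subsection{Event-based control and its inter-event times}

Observer-based event-triggered control of $2\times2$ systems was developed in \cite{Esp}. Periodic event-triggered and self-triggered designs were introduced for parabolic PDEs in \cite{RD24}, and were obtained for hyperbolic PDEs under state feedback in \cite{Zhang} and under output feedback in \cite{SRD}. Later work establishes global exponential stability \cite{RD26}, lengthens the dwell-times by an observer-based performance barrier \cite{SD26}, and treats abstract systems with bounded input operators \cite{Bal}. What these papers prove about the inter-event times is a positive lower bound, or the absence of Zeno behavior. In the simulations of \cite{SRD}, STC updates the input far more often than the event-triggered designs, and this is attributed to its reliance on predicted bounds.

More is known in finite dimensions. The model-based STC of \cite{MAT} waits at least as long as the best period certified by a chosen Lyapunov function. In \cite{GM}, model-based strategies are synthesized that nearly maximize the average inter-sample time subject to a reference trigger. Limits of inter-event times are described for planar event-triggered systems in \cite{PSH}, and the sampler of \cite{TJ} converges to a maximal period set by the designer. Adaptive sampling \cite{Owens,IKL} finds a stabilizing period online, without a claim that it is maximal. Outside sampled-data control, Moreau and Sontag \cite{MS} showed for low-order systems that feedback from an amplitude to a parameter can tune that parameter to a bifurcation point. The mechanism studied here is of that kind. We know of no earlier theorem that identifies the long-run inter-event times of a conservative or model-free trigger with the spectral limit of periodic sampling.

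\subsection{Contributions}

The STC of \cite{SRD} sets the waiting time essentially proportional to the logarithm of a ratio. The numerator is a dynamic variable with decay constant $\eta$, and the denominator is the energy of the observer state. While the state decays faster than $\gamma=\eta/2$, the ratio grows and so does the waiting time. We ask where this process stops, and obtain three results.

First, take an exact model, a rate $\gamma$ below the continuous-time rate, and a certified dwell-time below the exact sampling limit $h_\gamma$. Theorem~\ref{th:stc} shows that, for all sufficiently large growth exponents in the trigger, the lower limit of the inter-event times is close to a marginal period or exceeds a prescribed bound. In the first case the state decays at a rate close to $\gamma$, and not at the continuous-time rate. If the marginal periods are regular (Definition~\ref{def:marg}), all late inter-event times are then close to one of them. The marginal periods do not depend on any Lyapunov constant of the design.

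Second, we isolate the mechanism in a trigger that needs no kernels, no certified dwell-time and no bound on the initial observer error. It requires that the continuous-time loop, possibly built on a wrong model, decay faster than a known rate $\nu>\gamma$. For an exact model this allows every reflection product $|\rho q|<1$, compared with $|\rho q|\le1/2$ in \cite{SRD,SD26}. Theorem~\ref{th:mf} gives the asymptotic decay rate $\gamma$ and shows that the lower limit of the inter-event times is at least $h_\gamma$ for every initial state. Here $h_\gamma$ belongs to the true plant, and no tuning parameter has to be small. When $h_\gamma$ is regular and periods just above it fail to give the rate $\gamma$, neither theorem's lower bound can be improved (Proposition~\ref{pr:sharp}).

Third, we determine the marginal set for the canal of \cite{SRD}. It is a single regular point, more than $140$ times the certified dwell-time.

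All results are asymptotic in time and concern disturbance-free linear systems. When there are several marginal periods, we do not determine which one a given solution selects. We also do not exclude solutions whose inter-event times grow without bound.

\textbf{\emph{Organization of the paper:}} Section~\ref{sec:pre} introduces marginal periods and proves a general result on slowly regulated schedules. Section~\ref{sec:stc} applies it to the STC of \cite{SRD}, and Section~\ref{sec:mf} to the new trigger. Section~\ref{sec:sv} treats the canal, and Section~\ref{sec:end} concludes.

\textbf{\emph{Notation:}} We write $\mathcal H=L^2((0,\ell);\mathbb R^4)$, and $\|\cdot\|$ for $L^2$ norms and operator norms. Spectra are those of complexified operators, and $\spr$ is the spectral radius. The annulus $\{r_1\le|\lambda|\le r_2\}$ is denoted by $\langle r_1,r_2\rangle$. A set is \emph{free} for an operator if it contains none of its spectrum. Event times are $0=t_0<t_1<\cdots$, and $h_k=t_{k+1}-t_k$. We put $s^+=\max\{s,0\}$. The constant $C>0$ may change from line to line.

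\section{Preliminaries and problem formulation}\label{sec:pre}

On $x\in[0,\ell]$, consider the plant
\begin{equation}\label{plant}
\begin{aligned}
\partial_tu&=-\lambda_1\partial_xu+c_1(x)v,& u(0,t)&=qv(0,t),\\
\partial_tv&=\lambda_2\partial_xv+c_2(x)u,& v(\ell,t)&=\rho u(\ell,t)+W(t),
\end{aligned}
\end{equation}
with $\lambda_1,\lambda_2>0$, $c_1,c_2\in C^1([0,\ell])$ and $\rho q\ne0$. The applied input is $W$ and the measurement is $v(0,t)$. Put $t_F=\ell/\lambda_1+\ell/\lambda_2$.

\subsection{Continuous-time output feedback and its emulation}

The controller of \cite{SRD} is
\begin{equation}\label{obs}
\begin{aligned}
\partial_t\hat u&=-\lambda_1\partial_x\hat u+c_1\hat v+p_1(x)(v-\hat v)(0,t),&\hat u(0,t)&=qv(0,t),\\
\partial_t\hat v&=\lambda_2\partial_x\hat v+c_2\hat u+p_2(x)(v-\hat v)(0,t),&\hat v(\ell,t)&=\rho\hat u(\ell,t)+W(t),\\
U(t)&=\int_0^\ell\big(N^u\hat u+N^v\hat v\big)\,dx,
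\end{aligned}
\end{equation}
where $p_1,p_2,N^u,N^v$ are the backstepping gains. The loop is \emph{nominal} if \eqref{obs} is built from the true coefficients of \eqref{plant}. In this section and in Section~\ref{sec:mf}, the two sets of coefficients may differ.

Write $z=(u,v,\hat u,\hat v)\in\mathcal H$, $U=Kz$ and $d=W-U$. The functional $K$ is bounded, and
\begin{equation}\label{voc}
z(t)=S(t)z(0)+B_td.
\end{equation}
Here $S$ is the $C_0$-semigroup of the continuous-time loop. The input $d$ is admissible in the sense of \cite{TW}: the causal maps $B_t:L^2(0,T)\to\mathcal H$ are bounded and strongly continuous in $t\in[0,T]$. These standard facts follow by solving the transport part along characteristics, which yields $L^2$ boundary traces, and treating the remaining terms by contraction on short time intervals.

\begin{assumption}\label{as}
The numbers $0<\gamma<\nu<\omega$ are such that $\|S(t)\|\le Ce^{-\omega t}$.
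\end{assumption}

Splitting $d$ over unit time intervals and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{iss}
\|B_td\|^2\le C\int_0^te^{-2\nu(t-s)}d^2(s)\,ds.
\end{equation}

For the nominal loop we use the following facts from \cite[Section 2]{SRD}. The observer error vanishes for $t\ge t_F$, whatever the input. When it is zero, a boundedly invertible Volterra transformation maps $(\hat u,\hat v)$ to a solution of
\begin{equation}\label{target}
\partial_t\hat\alpha=-\lambda_1\partial_x\hat\alpha,\quad\partial_t\hat\beta=\lambda_2\partial_x\hat\beta,\quad\hat\alpha(0,t)=q\hat\beta(0,t),\quad\hat\beta(\ell,t)=\rho\hat\alpha(\ell,t)+d(t),
\end{equation}
with $\hat\beta(0,t)=v(0,t)$. For $d=0$, this state is multiplied by $\rho q$ in time $t_F$. Hence a nominal loop with $|\rho q|<1$ satisfies Assumption~\ref{as} with $\omega=\omega_0:=t_F^{-1}\ln(1/|\rho q|)$.

Assumption~\ref{as} is in force from now on. The feedback is emulated by setting $W(t)=U(t_k)$ on $[t_k,t_{k+1})$, so that $d(t)=U(t_k)-U(t)$ is the input holding error.

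\begin{lemma}\label{le:hold}
Let $W\equiv Kz(0)$. There is a bounded nondecreasing function $\varpi$ with $\varpi(0+)=0$ such that
\begin{equation}\label{one}
|d(t)|\le C\varpi(t)e^{Ct}\|z(0)\|,\qquad\|z(t)\|\le Ce^{Ct}\|z(0)\|.
\end{equation}
Moreover $z(h)=\Phi(h)z(0)$, where $\Phi(h)-S(h)$ is compact and norm-continuous in $h$.
\end{lemma}

\begin{proof}
By \eqref{voc}, $d(t)=K(I-S(t))z(0)-KB_td$. Put $\varpi(t)=\sup_{s\le t}\|K(I-S(s))\|$. This tends to zero with $t$ because the adjoint semigroup is strongly continuous. Since $|KB_td|\le C\|d\|_{L^2(0,t)}$, the equation for $d$ is uniquely solvable in $C([0,T])$, with a bounded solution operator. Gronwall's inequality for $d^2$ gives \eqref{one}.

The map $z(0)\mapsto K(I-S(\cdot))z(0)\in C([0,T])$ is compact by the Arzel\`a--Ascoli theorem. Hence so is $z(0)\mapsto d$. Composing this compact map with the strongly continuous family $B_h$ gives a norm-continuous family of compact operators.
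\end{proof}

\subsection{Marginal sampling periods}

Put $A(h)=e^{\gamma h}\Phi(h)$ and $y_k=e^{\gamma t_k}z(t_k)$, so that $y_{k+1}=A(h_k)y_k$. Sampling with constant period $h$ gives a uniform decay rate larger than $\gamma$ if and only if $\spr A(h)<1$. By Lemma~\ref{le:hold}, $A(h)=e^{\gamma h}S(h)+D(h)$ with $D$ compact and norm-continuous. The spectrum of $A(h)$ in $|\lambda|>e^{-(\omega-\gamma)h}$ therefore consists of isolated eigenvalues of finite multiplicity. The family $A(h)$ itself need not be norm-continuous, because of the transport terms.

\begin{definition}\label{def:marg}
A period $p>0$ is \emph{marginal} if $A(p)$ has an eigenvalue of modulus one. The set of marginal periods is $\Sigma$, and the \emph{exact sampling limit} is
\[
h_\gamma=\inf\{h>0:\spr A(h)\ge1\},\qquad\inf\emptyset=\infty.
\]
A period $p\in\Sigma$ is \emph{regular} if $\Sigma$ contains no interval $(p,p+\delta)$, and the spectrum of $A(p)$ on the unit circle is one algebraically simple real eigenvalue or one algebraically simple conjugate pair.
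\end{definition}

Clearly $\Sigma\subset[h_\gamma,\infty)$. Lemma~\ref{le:filter} below shows that $h_\gamma>0$.

\begin{lemma}\label{le:spec}
If $0<h_\gamma<\infty$, then $\spr A(h_\gamma)=1$ and $h_\gamma=\min\Sigma$. If $p$ is regular, there is $r>e^{-(\nu-\gamma)p}$, $r\ne1$, with two properties. The circle $|\lambda|=r$ is free for $A(p)$, and there are periods $p'>p$ arbitrarily close to $p$ such that the closed annulus between the radii $1$ and $r$ is free for $A(p')$. One can take $r<1$ if $p=h_\gamma$ and $\spr A(h)>1$ for all $h$ slightly larger than $p$.
\end{lemma}

\begin{proof}
For $|\lambda|>e^{-(\omega-\gamma)h}$, let $R_0=(\lambda-e^{\gamma h}S(h))^{-1}=\sum_{j\ge0}\lambda^{-j-1}e^{\gamma jh}S(jh)$. Both $R_0$ and its adjoint are strongly continuous in $(\lambda,h)$. Hence $R_0D$ and $R_0DR_0$ are norm-continuous. The operator $\lambda-A(h)$ is invertible exactly when $I-R_0D$ is, and then
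\[
(\lambda-A(h))^{-1}=R_0+(I-R_0D)^{-1}R_0DR_0.
\]
Take any $p>0$ and a closed disc or annulus in $|\lambda|>e^{-(\omega-\gamma)p}$ whose boundary is free for $A(p)$. The boundary remains free for $h$ near $p$, and the integral of $R_0$ over it is zero. So the Riesz projection is norm-continuous, and the enclosed multiplicity is constant near $p$. In particular the sets $\{h:\spr A(h)<1\}$ and $\{h:\spr A(h)>1\}$ are open. This proves the first assertion.

Let $p$ be regular. Choose $e^{-(\nu-\gamma)p}<r_-<1<r_+$ so that $\langle r_-,r_+\rangle$ contains only the unimodular eigenvalues of $A(p)$. For $p'$ near $p$, it contains exactly one real eigenvalue or one conjugate pair of $A(p')$. If $p'\notin\Sigma$, then $\langle r_-,1\rangle$ or $\langle1,r_+\rangle$ is free. One of these alternatives holds along a sequence $p'\downarrow p$. Under the last hypothesis of the lemma, $A(p')$ has no spectrum beyond $r_+$ and $\spr A(p')>1$, so the first alternative holds.
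\end{proof}

\subsection{Slowly regulated sampling schedules}

Both triggers considered below see the state through a single positive number.

\begin{definition}\label{def:gauge}
A positive sequence $(w_k)$ is a \emph{gauge} of a solution, with constant $C_w$, if
\begin{equation}\label{gauge}
\|y_k\|\le C_ww_k,\qquad w_{k+1}\le e^{-(\nu-\gamma)h_k}w_k+C_we^{C_wh_k}\|y_k\|.
\end{equation}
\end{definition}

The next lemma says that a growth rate cannot fall across a spectral gap. It is an analogue of the three-annulus lemma of \cite{Simon}, and its proof adapts the usual invariant-cone argument for exponential dichotomies.

\begin{lemma}\label{le:three}
Let $p>0$ and $e^{-(\nu-\gamma)p}<r_1\le r_2$, and let $\langle r_1,r_2\rangle$ be free for $A(p)$. There is a compact interval $J$, with $p$ in its interior, such that the following holds for each $C_w$ and all large $N$, with some $c_N>0$. Suppose that
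\begin{equation}\label{hyp}
h_k,\dots,h_{k+N-1}\in J\quad\text{and}\quad w_{k+N}\ge r_1^Nw_k.
\end{equation}
If $1\le j\le N$ and $h_{k+N},\dots,h_{k+N+j-1}\in J$, then
\[
\text{\rm(a)}\ \ w_{k+N+j}\ge c_Nw_{k+N};\qquad\text{\rm(b)}\ \ w_{k+2N}\ge r_2^Nw_{k+N}\ \text{ if }j=N.
\]
Furthermore, {\rm(c)} if $\spr A(p)<r_1$, then \eqref{hyp} never holds.
\end{lemma}

\begin{proof}
Choose a free annulus $\langle R_1,R_2\rangle$ with $e^{-(\nu-\gamma)p}<R_1<r_1$ and $R_2>r_2$. Let $P$ be the Riesz projection of $A(p)$ for $|\lambda|<R_1$, let $Q=I-P$, and use the equivalent norm $|y|=\max\{\|Py\|,\|Qy\|\}$. For all large $L$,
\[
\|A(p)^LPy\|\le\tfrac12R_1^L\|Py\|,\qquad\|A(p)^LQy\|\ge2R_2^L\|Qy\|.
\]
Let $\Pi=A(h'_L)\cdots A(h'_1)$, and expand each factor as $e^{\gamma h}S(h)+D(h)$. Every term containing a factor $D$ is norm-continuous in $(h'_1,\dots,h'_L)$, because $S$ and $S^*$ are strongly continuous. The only other term is $e^{\gamma t}S(t)$ with $t=\sum h'_i$. Therefore
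\[
\limsup_{h'_1,\dots,h'_L\to p}\|\Pi-A(p)^L\|\le Ce^{-(\omega-\gamma)pL},
\]
with $C$ independent of $L$. Since $e^{-(\omega-\gamma)p}<R_1$, we can fix $L$ and then $J$ so that $|(\Pi-A(p)^L)y|\le\frac12R_1^L|y|$ whenever all $h'_i\in J$. We also require $\max_{h\in J}e^{-(\nu-\gamma)h}<R_1$.

It follows that $\|P\Pi y\|\le R_1^L|y|$ for all $y$, and that $\|Q\Pi y\|\ge R_2^L|y|$ on the cone $\|Qy\|\ge\|Py\|$. So this cone is invariant, and $|y|$ grows in it by at least $R_2^L$ every $L$ steps. If $\Pi y$ is outside the cone, then $|\Pi y|\le R_1^L|y|$.

Suppose $h_i,\dots,h_{n-1}\in J$ and $i\le l\le n$. Consider the last index $l'\le l$ with $l'-i\in L\mathbb N$. If $y_{l'}$ is outside the cone, iterate the contraction estimate from $i$ to $l'$. Otherwise iterate the expansion estimate from $l'$, completing the final group of $L$ steps with factors $A(p)$. In both cases
\[
\|y_l\|\le C\big(R_1^{l-i}\|y_i\|+R_2^{-(n-l)}\|y_n\|\big).
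\]
Insert this in \eqref{gauge} and sum the geometric series. The result is
\begin{equation}\label{dich}
w_l\le C\big(R_1^{l-i}w_i+R_2^{-(n-l)}w_n\big).
\end{equation}
Take $i=k$, $l=k+N$ and $n=k+N+j$. By \eqref{hyp}, the first term is at most $C(R_1/r_1)^Nw_{k+N}\le\frac12w_{k+N}$ for large $N$. Thus $w_{k+N+j}\ge R_2^jw_{k+N}/(2C)$, which gives (a) and (b). In case (c) we have $Q=0$, so the last term of \eqref{dich} is absent, and \eqref{hyp} would force $w_{k+N}\le0$.
\end{proof}

\begin{definition}\label{def:slow}
Let $\mathcal I\subset(0,\infty)$ be a compact interval, $N\ge1$ and $0<\varepsilon<1$. A solution with a gauge is \emph{$(\mathcal I,N,\varepsilon)$-slow} from the index $k_0$ if there is $c>0$ such that, for all $k\ge k_0$,
\begin{equation}\label{S1}
h_{k+1}\ge h_k-\varepsilon(1+h_k),
\end{equation}
and, whenever $1\le j\le N$ and $h_k,\dots,h_{k+j-1}\in\mathcal I$,
\begin{equation}\label{S2}
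h_{k+j}-h_k=-g_{k,j}\Big(\ln\frac{w_{k+j}}{w_k}+e_{k,j}\Big),\qquad\frac c{k+1}\le g_{k,j}\le\varepsilon,\quad|e_{k,j}|\le1.
\end{equation}
A real sequence $(s_k)$ \emph{rises} at $k$ if $s_{k+j}\ge s_k+c/(k+1)$ for some $1\le j\le N$.
\end{definition}

Large upward jumps of $h_k$ are allowed. They can occur when one sampling step nearly annihilates the state.

\begin{lemma}\label{le:climb}
Let $\varsigma>0$ and $-\infty\le\underline s<\bar s-\varsigma$. Suppose that, for $k\ge k_0$,
\begin{equation}\label{drop}
\min\{s_{k+1},\bar s\}\ge\min\{s_k,\bar s\}-\varsigma,
\end{equation}
and that the sequence rises whenever $\underline s\le s_k\le\bar s$. If $s_k\ge\underline s$ for some $k\ge k_0$, then $s_{k'}>\bar s$ for some $k'\ge k$. After any index $k'\ge k_0$ with $s_{k'}>\bar s$, all terms are at least $\bar s-N\varsigma$.
\end{lemma}

\begin{proof}
Form a chain of indices by moving from $k$ to $k+1$ if $s_k>\bar s$, and to the index $k+j$ provided by the rise otherwise. The gaps are at most $N$, so $\sum1/(k+1)$ diverges along the chain. Hence the chain reaches a term above $\bar s$. From then on its terms are at least $\bar s-\varsigma>\underline s$. Every other index lies at most $N-1$ steps after an index of the chain, and \eqref{drop} finishes the proof.
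\end{proof}

Note that \eqref{S1} implies \eqref{drop} for $s_k=h_k$, with $\varsigma=\varepsilon(1+\bar s)$.

\begin{proposition}\label{pr:key}
Fix $C_w$ and $0<\delta<p$, and put $\mathcal I=[p-\delta,p+\delta]$. Suppose that $p$ is either not marginal or regular. There is $\delta'\in(0,\delta)$ such that, for every large $N$ and all $\varepsilon$ small enough (depending on $N$), each solution that is $(\mathcal I,N,\varepsilon)$-slow from some index satisfies the following.
\begin{enumerate}
\item[\rm(i)] If $p\notin\Sigma$, then $|\liminf h_k-p|\ge\delta'$.
\item[\rm(ii)] If $p$ is regular and $|\liminf h_k-p|<\delta'$, then $\limsup h_k\le p+\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Choice of constants.} In case (i) put $r=1$, and in case (ii) take $r$ from Lemma~\ref{le:spec}. Let $J\subset\mathcal I$ be an interval given by Lemma~\ref{le:three} for $p$ and $\langle r,r\rangle$. In case (i) put $p'=p$. In case (ii) take $p'>p$ from Lemma~\ref{le:spec}, in the interior of $J$. In both cases $A(p')$ has a free annulus $\langle r_1,r_2\rangle$ with
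\[
e^{-(\nu-\gamma)p'}<r_1<\min\{1,r\},\qquad r_2>\max\{1,r\}.
\]
Choose $\zeta>0$ so that Lemma~\ref{le:three} applies to this annulus on $J'=[p'-4\zeta,p'+4\zeta]\subset J$. In case (i) put $\delta'=\zeta/2$. In case (ii) choose $\delta'$ with $p-\delta'\in J$ and $p+\delta'<p'$.

Take $N$ large enough for both uses of Lemma~\ref{le:three}, with $r_1^N\le e^{-2}$ and $r_2^N\ge e^2$. Let $c_N\le e^{-2}$ serve for both. By \eqref{gauge}, the ratios in \eqref{S2} are bounded above. So for small $\varepsilon$ we have $N\varepsilon(1+p+\delta)\le\zeta/2$ and, for $j\le N$,
\begin{equation}\label{conf}
h_k,\dots,h_{k+j-1}\in\mathcal I\ \text{ and }\ w_{k+j}\ge c_Nw_k\quad\Longrightarrow\quad|h_{k+j}-h_k|<\zeta.
\end{equation}
The \emph{block at $k$} is $(h_k,\dots,h_{k+N})$. Call it \emph{good} if it lies in $J$, its terms differ from $h_k$ by less than $\zeta$, and $w_{k+N}\ge r^Nw_k$.

\emph{Step 1: finding a good block.} Suppose $|\liminf h_k-p|<\delta'$. Then $h_k>p-\delta'$ for all large $k$. If $h_k<p'-\zeta$ for all large $k$, we are in case (ii) and its conclusion holds. Assume therefore that $h_k\ge p'-\zeta$ infinitely often.

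If $(h_k)$ rose at every large $k$ with $|h_k-p'|\le\zeta$, Lemma~\ref{le:climb} would give $\liminf h_k\ge p'+\zeta/2\ge p+\delta'$, which is false. So there are arbitrarily large $k$ with $|h_k-p'|\le\zeta$ at which it does not rise. For such a $k$, induction on $j\le N$ using \eqref{S2} and \eqref{conf} gives $w_{k+j}>e^{-2}w_k$ and $|h_{k+j}-h_k|<\zeta$. In particular \eqref{hyp} holds on $J'$.

A second induction, using Lemma~\ref{le:three}(a) and \eqref{conf}, shows that the terms of the block at $k+N$ differ from $h_{k+N}$ by less than $\zeta$. They therefore lie in $J'$. By Lemma~\ref{le:three}(b), this block is good. Its first term is at most $p'+2\zeta$.

\emph{Step 2: good blocks propagate.} Suppose that the block at $k$ is good, that $h_k\le p'+2\zeta$, and that $h_j>p-\delta'$ for all $j\ge k$. Put $k(i)=k+iN$. We prove the following for all $i\ge1$: the block at $k(i-1)$ is good and bounded by $p'+4\zeta$, and $h_{k(i)}\le p'+3\zeta$.

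This is clear for $i=1$. Assume it for $i$. Apply Lemma~\ref{le:three}(a) on $J$ and \eqref{conf}, one term at a time. The terms of the block at $k(i)$ then differ from $h_{k(i)}$ by less than $\zeta$, and lie in $(p-\delta',p'+4\zeta]\subset J$. By Lemma~\ref{le:three}(b), that block is good.

If $h_{k(i)}<p'-\zeta$, then $h_{k(i+1)}<p'$. If $h_{k(i)}\ge p'-\zeta$, then the blocks at $k(i-1)$ and $k(i)$ both lie in $J'$. Since $r\ge r_1$, Lemma~\ref{le:three}(b) on $J'$ gives $w_{k(i+1)}\ge e^2w_{k(i)}$. By \eqref{S2},
\begin{equation}\label{down}
h_{k(i+1)}\le h_{k(i)}-\frac c{k(i)+1}.
\end{equation}
This completes the induction. Thus $h_j\le p'+4\zeta\le p+\delta$ for all $j\ge k$.

\emph{Conclusion.} Steps 1 and 2 prove (ii). In case (i) they give \eqref{down} for every $i\ge1$, because $p-\delta'>p'-\zeta$. The decrements have infinite sum, which is impossible.
\end{proof}

\section{Self-triggered control (STC) with a coarse growth estimate}\label{sec:stc}

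In this section the loop is nominal and $K\ne0$. We recall the rule of \cite[Section 4]{SRD} in the form that it takes once the observer error has vanished. Let $k_0$ be the first index with $t_{k_0}>t_F$.

\begin{definition}\label{def:stc}
For $k\ge k_0$, the event times of the STC satisfy
\begin{equation}\label{stc}
h_k=\max\Big\{\tau,\ \frac1{\varrho+\eta}\ln\frac{\theta_m\mathcal F(t_k)-(\varrho+\eta)m(t_k)}{\mathcal F(t_k)\,(\theta(\varrho+\eta)+\theta_m)}\Big\},\qquad\mathcal F=\Big(f_0+\frac{f_1}\varrho\Big)\bar V_2.
\end{equation}
Here $\bar V_2$ is a fixed quadratic form equivalent to $\|(\hat\alpha,\hat\beta)\|^2$, and $\eta,\theta,\theta_m,f_0,f_1$ are positive constants. The continuous dynamic variable obeys
\begin{equation}\label{m}
\dot m=-\eta m+\theta_md^2-\kappa_0\|(\hat\alpha,\hat\beta)\|^2-\kappa_1\hat\alpha^2(\ell,t),\qquad m(t_{k_0})<0.
\end{equation}
With $\sigma\in(0,1)$ and $a=1+\epsilon_3+\eta$, the remaining constants are
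\begin{equation}\label{tau}
\kappa_i=\frac{\theta\epsilon_i}{1-\sigma},\qquad\tau=\frac1a\ln\Big(1+\frac{a\theta\sigma}{(a\theta+\theta_m)(1-\sigma)}\Big).
\end{equation}
The numbers $\epsilon_i$ are those of \cite[Lemma 1]{SRD}, which gives, between events after $t_F$,
\begin{equation}\label{ddot}
\dot d^2\le\epsilon_0\|(\hat\alpha,\hat\beta)\|^2+\epsilon_1\hat\alpha^2(\ell,t)+\epsilon_3d^2.
\end{equation}
\end{definition}

The sign of $m(t_{k_0})$ is supplied by \cite[Lemma 6]{SRD}, and it is the only property of the trigger's initial phase that we use. If $z(t_k)=0$ for some $k\ge k_0$, the state stays at zero and no further event occurs. We then set $h_j=\infty$ for $j\ge k$, and we leave this trivial case aside in the lemmas.

The number $\varrho$ is the exponent in the estimate $d^2(t)<\mathcal F(t_k)e^{\varrho(t-t_k)}$ from which \eqref{stc} was derived. In \cite{SRD} it equals a fixed constant plus a free parameter $\bar\delta>0$ from Young's inequality. It can thus be made arbitrarily large without changing the other constants above, at the price of a coarser estimate. In this section, $C$ is independent of $\varrho$ and of the solution.

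\subsection{The triggering rule as a slow regulator}

Let $\gamma=\eta/2<\omega_0$, fix $\nu\in(\gamma,\omega_0)$, and put
\[
g=\frac1{\varrho+\eta},\qquad\vartheta=e^{-\tau/(2g)},\qquad w_k=e^{\gamma t_k}\bar V_2(t_k)^{1/2},\qquad\mu_k=-e^{\eta t_k}m(t_k).
\]
For $k\ge k_0$, $w_k$ is equivalent to $\|y_k\|$. By \eqref{one} it is a gauge whose constant depends neither on $\varrho$ nor on the solution.

\begin{lemma}\label{le:slow}
For large $\varrho$ and $k\ge k_0$, we have $\mu_k>0$ and
\begin{equation}\label{drift}
\mu_{k+1}\ge\mu_k\ \text{ if }h_k=\tau,\qquad|\ln(\mu_{k+1}/\mu_k)|\le\vartheta\ \text{ if }h_k>\tau.
\end{equation}
Given a compact interval $\mathcal I\subset(\tau,\infty)$, $N$ and $\varepsilon$, all solutions are $(\mathcal I,N,\varepsilon)$-slow from $k_0$ when $\varrho$ is large enough.
\end{lemma}

\begin{proof}
Assume $\mu_k>0$, and set
\[
s_k=g\ln\frac{\mu_k}{(\theta+g\theta_m)(f_0+f_1/\varrho)\,w_k^2}.
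\]
Then \eqref{stc} reads $h_k=\max\{\tau,g\ln(\bar a+e^{s_k/g})\}$ with $\bar a=g\theta_m/(\theta+g\theta_m)\in(0,1)$. For small $g$, it follows that
\begin{equation}\label{hs}
s_k<\tau\ \text{ if }h_k=\tau,\qquad0\le h_k-s_k\le g\vartheta\ \text{ and }\ w_k^2\le Ce^{-h_k/g}\mu_k\ \text{ if }h_k>\tau.
\end{equation}

Suppose $h_k=\tau$. We use a variant of the computation behind \cite[Proposition 4]{SRD}. Let $\dot\phi=-a\phi-\theta_m$ with $\phi(t_{k+1})=\theta$. By \eqref{tau}, $\theta\le\phi\le\theta/(1-\sigma)$ on $[t_k,t_{k+1}]$. The inequality $2d\dot d\le d^2+\dot d^2$, together with \eqref{m} and \eqref{ddot}, gives
\[
\frac d{dt}(m+\phi d^2)\le-\eta(m+\phi d^2).
\]
Since $d(t_k)=0$, we obtain $\mu_{k+1}\ge\mu_k$.

Suppose $h_k>\tau$. Integrate \eqref{m}, using \eqref{one} and estimating the trace $\hat\alpha(\ell,\cdot)$ in $L^2$ along the characteristics of \eqref{target}. With \eqref{hs}, this gives
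\[
|\mu_{k+1}-\mu_k|\le Ce^{Ch_k}w_k^2\le Ce^{(C-1/g)h_k}\mu_k\le\tfrac12\vartheta\mu_k
\]
for small $g$. Hence $\mu_{k+1}>0$ and \eqref{drift} holds.

By the definition of $s_k$,
\begin{equation}\label{sstep}
s_{k+1}-s_k=-2g\ln\frac{w_{k+1}}{w_k}+g\ln\frac{\mu_{k+1}}{\mu_k}\ge-Cg(1+h_k).
\end{equation}
By \eqref{hs}, $0\le h_k-\max\{\tau,s_k\}\le g\vartheta$. Thus \eqref{sstep} gives $h_{k+1}\ge h_k-Cg(1+h_k)$, which implies \eqref{S1}. If $h_k,\dots,h_{k+j-1}\in\mathcal I$, it also gives $h_{k+j}>\tau$ for small $g$. Summing the identity in \eqref{sstep} and using \eqref{drift} and \eqref{hs}, we obtain \eqref{S2} with $g_{k,j}=2g$ and $|e_{k,j}|\le(N+1)\vartheta/2$.
\end{proof}

\begin{lemma}\label{le:floor}
If $\tau<h_\gamma$, there is $\zeta>0$ such that, for all large $\varrho$, every solution satisfies $\liminf h_k\ge\tau+\zeta$.
\end{lemma}

\begin{proof}
We have $\spr A(\tau)<1$. By Lemma~\ref{le:three}(c), there are $\zeta$ and $N$ such that $w_{k+N}\le e^{-1}w_k$ whenever $h_k,\dots,h_{k+N-1}\in[\tau,\tau+3\zeta]$.

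Let $s_k\le\tau+2\zeta$, so that $h_k<\tau+3\zeta$ for small $g$. If the $N$ periods above all lie in $[\tau,\tau+3\zeta]$, then \eqref{drift} and \eqref{sstep} give $s_{k+N}\ge s_k+2g-Ng\vartheta\ge s_k+g$. Otherwise $h_{k+j}>\tau+3\zeta$ for some $1\le j<N$, and $s_{k+j}\ge s_k+g$ by \eqref{hs}. In both cases $(s_k)$ rises at $k$, with $c=g$.

By \eqref{sstep}, $s_{k+1}\ge s_k-Cg(1+s_k^+)$. So \eqref{drop} holds with $\bar s=\tau+2\zeta$ and $\varsigma=O(g)$. Apply Lemma~\ref{le:climb} with $\underline s=-\infty$, and use $h_k\ge s_k$.
\end{proof}

\subsection{Long-run behavior of the closed-loop system under STC}

\begin{theorem}\label{th:stc}
Consider the nominal loop under the STC of Definition~\ref{def:stc}, with $\gamma=\eta/2<\omega_0$ and $\tau<h_\gamma$. For all $\delta>0$ and $H>\tau$ there is $\varrho_0$ such that the following holds for $\varrho\ge\varrho_0$. Every solution either has $\liminf h_k>H$ or has the three properties below.
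\begin{enumerate}
\item[\rm(a)] There is $p\in\Sigma$ with $|\liminf h_k-p|\le\delta$.
\item[\rm(b)] If all marginal periods in $(0,H]$ are regular, then $p$ can be chosen so that $|h_k-p|\le\delta$ for all large $k$.
\item[\rm(c)] The decay rate satisfies $\big|\limsup_{t\to\infty}t^{-1}\ln\|z(t)\|+\gamma\big|\le e^{-\tau\varrho/2}/(2\tau)$.
\end{enumerate}
In particular, every solution satisfies $\liminf h_k\ge\min\{h_\gamma-\delta,H\}$.
\end{theorem}

\begin{proof}
Take $\zeta$ from Lemma~\ref{le:floor}. For each $p\in[\tau+\zeta,H]$ that is not marginal or is regular, apply Proposition~\ref{pr:key} with $\frac12\min\{\delta,\zeta\}$ in place of $\delta$. Attach to $p$ the resulting interval $(p-\delta',p+\delta')$ and an admissible pair $(N,\varepsilon)$. To every other $p\in[\tau+\zeta,H]$ attach $(p-\delta,p+\delta)$.

Finitely many of these intervals cover $[\tau+\zeta,H]$. By Lemma~\ref{le:slow}, for large $\varrho$ all solutions are slow for each of the finitely many triples $(\mathcal I,N,\varepsilon)$ involved. If $\liminf h_k\le H$, then by Lemma~\ref{le:floor} this number lies in one of the covering intervals. The center $p$ of that interval is marginal by Proposition~\ref{pr:key}(i). This proves (a), and Proposition~\ref{pr:key}(ii) proves (b).

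For (c), note that $h_k>\tau$ for large $k$. Since $k\le t_k/\tau$, \eqref{drift} gives $|\ln\mu_k|\le\vartheta t_k/\tau+O(1)$. On $[t_k,t_{k+1}]$, \eqref{one} and \eqref{hs} give
\[
e^{2\gamma t}\|z(t)\|^2\le Ce^{Ch_k}w_k^2\le C\mu_k.
\]
Conversely, $s_k\le h_k\le H+1$ along a subsequence, and $w_k^2/\mu_k$ is bounded away from zero along it. These two bounds and $\vartheta\le e^{-\tau\varrho/2}$ prove (c).
\end{proof}

\begin{remark}
The set $\Sigma$ depends only on the plant, the controller and $\eta$. It is unaffected by $\theta$, $\theta_m$, $\sigma$, $m(0)$, and the bounds on the initial observer error assumed in \cite{SRD}. The coarse estimate is paid for in the transient. By \eqref{stc}, a waiting time $h>\tau$ is used only when $-m/\mathcal F$ is of order $e^{(\varrho+\eta)h}$.
\end{remark}

\section{Self-triggered control without a growth estimate}\label{sec:mf}

The exponent $\varrho$ acted above as the reciprocal of an adaptation gain. We now let this gain tend to zero along the solution, and drop the other model-based constants. The loop need not be nominal. The objects $\Sigma$ and $h_\gamma$ refer to the true plant connected to the controller actually used.

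\begin{definition}\label{def:mf}
Choose any $h_0>0$, $n_0>0$ and $k_*\ge1$, and put $g_k=(k+k_*)^{-1/2}$. The event times are generated by
\begin{equation}\label{mf}
h_k=h_0\log_2\Big(1+\Big(\frac{n_0e^{-2\gamma t_k}}{n(t_k)}\Big)^{g_k}\Big),\qquad\dot n=-2\nu n+d^2,\quad n(0)=n_0.
\end{equation}
\end{definition}

As in \cite{SRD}, the observer and the dynamic variable run continuously, and $t_{k+1}$ is announced at time $t_k$.

\subsection{Properties of the triggering rule}

Put $w_k=e^{\gamma t_k}n(t_k)^{1/2}$ and $\Delta_k=\ln(w_{k+1}/w_k)$. Constants in this subsection may depend on $h_0$ and on an upper bound for $\|z(0)\|^2/n_0$, but not on $k_*$.

\begin{lemma}\label{le:filter}
For any sampling schedule, $(w_k)$ is a gauge and $|\Delta_k|\le C(1+h_k)$. There is $\bar h>0$ such that $\Delta_k\le-(\nu-\gamma)h_k/2$ whenever $h_k\le\bar h$. In particular, $h_\gamma>0$.
\end{lemma}

\begin{proof}
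By \eqref{voc} and \eqref{iss}, $\|z(t)\|^2\le Cn(t)$. Integrating the equation for $n$ and using \eqref{one}, we get
\[
0\le w_{k+1}^2-e^{-2(\nu-\gamma)h_k}w_k^2\le C\varpi(h_k)^2h_ke^{Ch_k}\|y_k\|^2.
\]
This gives \eqref{gauge} and both bounds on $\Delta_k$, since $\varpi(0+)=0$. Finally, take a constant period $h\le\bar h$ and $n_0=\|z(0)\|^2$. We obtain $\|A(h)^k\|\le Ce^{-(\nu-\gamma)hk/2}$, so $\spr A(h)<1$.
\end{proof}

\begin{lemma}\label{le:mfslow}
Under \eqref{mf}, $\inf_kh_k>0$. For any $\mathcal I$, $N$ and $\varepsilon$, the solution is $(\mathcal I,N,\varepsilon)$-slow from every index $k$ at which $g_k$ is sufficiently small.
\end{lemma}

\begin{proof}
Write $h_k=G(s_k)$, where $G(s)=h_0\log_2(1+e^s)$ and $s_k=-2g_k\ln(w_k/w_0)$. Then
\begin{equation}\label{rec}
s_{k+1}-s_k=-2g_{k+1}(\Delta_k+e_k),\qquad e_k=\frac{s_k}2\Big(\frac1{g_{k+1}}-\frac1{g_k}\Big).
\end{equation}
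The number $e_k$ has the sign of $s_k$, and $|e_k|\le g_k|s_k|$. The function $G$ is increasing and globally Lipschitz, and $s_k^+\le Ch_k$. Hence $h_{k+1}\ge h_k-Cg_k(1+h_k)$, which gives \eqref{S1}.

Suppose $h_k,\dots,h_{k+j-1}\in\mathcal I$ with $j\le N$. The corresponding $s_i$ and $\Delta_i$ are bounded, and $g_{k+i}/g_k=1+O(g_k^2)$ for $i\le N$. Summing \eqref{rec} gives
\[
s_{k+j}-s_k=-2g_k\Big(\ln\frac{w_{k+j}}{w_k}+O(g_k)\Big).
\]
On bounded sets, $G'$ lies between two positive constants. So the mean value theorem yields \eqref{S2}.

We may assume $\bar h\le h_0$. If $h_k\le\bar h$, then $s_k$, $e_k$ and $\Delta_k$ are nonpositive, so $h_{k+1}\ge h_k$. If $h_k>\bar h$ and $k$ is large, \eqref{S1} gives $h_{k+1}\ge\bar h/2$. Thus $\inf_kh_k>0$.
\end{proof}

\subsection{Convergence of the closed-loop system and of the inter-event times}

\begin{theorem}\label{th:mf}
Let Assumption~\ref{as} hold, and use the rule \eqref{mf} with any $h_0,n_0>0$ and $k_*\ge1$. For every $z(0)\in\mathcal H$, the inter-event times have a positive lower bound, and the closed-loop system has a unique solution $z\in C([0,\infty);\mathcal H)$. Moreover:
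\begin{enumerate}
\item[\rm(a)] $\liminf h_k\in\Sigma\cup\{\infty\}$. In particular, $\liminf h_k\ge h_\gamma$.
\item[\rm(b)] If $\liminf h_k$ is a regular marginal period, then $h_k$ converges to it.
\item[\rm(c)] $\|z(t)\|\le Ce^{-\gamma t+C\sqrt t}$, where $C$ depends on the solution. If $h_0<h_\gamma$, then $\|z(t)\|\le Ce^{-\gamma t}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The solution is constructed one interval at a time, and $t_k\to\infty$ by Lemma~\ref{le:mfslow}. Suppose that $p=\liminf h_k$ is finite. It is positive, and the solution is eventually slow for every triple $(\mathcal I,N,\varepsilon)$. Proposition~\ref{pr:key}(i) forces $p\in\Sigma$. If $p$ is regular, Proposition~\ref{pr:key}(ii) gives $\limsup h_k\le p+\delta$ for every small $\delta$. This proves (a) and (b).

On $[t_k,t_{k+1}]$, \eqref{one} gives
\[
e^{\gamma t}\|z(t)\|\le Ce^{Ch_k}w_k\le C\exp\Big(Cs_k^+-\frac{s_k}{2g_k}\Big).
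\]
For large $k$, the right side is bounded if $s_k\ge0$. Otherwise it is at most $Ce^{C\sqrt k}$, because $s_k$ is bounded below. Since $k\le t_k/\inf_jh_j$, the first bound in (c) follows. If $h_0<h_\gamma$, then (a) gives $s_k>0$ for all large $k$, and the second bound follows.
\end{proof}

\begin{remark}
The proof uses only \eqref{voc}, the boundedness of $K$ and Assumption~\ref{as}. So Theorem~\ref{th:mf} holds for every exponentially stable linear loop on a real Hilbert space with an admissible scalar input and a bounded feedback functional. This includes finite-dimensional loops.
\end{remark}

The next result shows that $h_\gamma$ cannot be replaced by a larger number in either theorem.

\begin{proposition}\label{pr:sharp}
Suppose that $h_\gamma$ is finite and regular, and that $\spr A(h)>1$ for all $h$ slightly larger than $h_\gamma$. Let $\delta>0$.
\begin{enumerate}
\item[\rm(a)] In Theorem~\ref{th:stc} with $\varrho$ large, a nonempty open set of values of $(\hat\alpha,\hat\beta,m)$ at $t_{k_0}$ leads to $|h_k-h_\gamma|\le\delta$ for all $k\ge k_0$.
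\item[\rm(b)] In Theorem~\ref{th:mf} with $h_0=h_\gamma$ and $k_*$ large, a nonempty open set of values of $(z(0),n_0)$ leads to $|h_k-h_\gamma|\le\delta$ for all $k\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Reduce $\delta$ if necessary, and use the constants in the proof of Proposition~\ref{pr:key} with $p=h_\gamma$ and $r<1$. In case (b) put $k_0=0$. Let $y\ne0$ be the real part of an eigenvector of $A(p)$ with a unimodular eigenvalue. Then $\inf_j\|A(p)^jy\|>0$. In the nominal loop, $y$ has zero observer error because it lies in the range of every power of $A(p)$.

Start from $z(t_{k_0})=y$. In case (a), choose $m(t_{k_0})$ so that $h_{k_0}=p$. In case (b), choose $n_0=\|y\|^2$. Fix $N$ and let $\varrho$ or $k_*$ tend to infinity. Induction using \eqref{S2} shows that $h_{k_0+j}\to p$ and $e^{-\gamma t_{k_0}}y_{k_0+j}\to A(p)^jy$ for $j\le N$. The lower limit of $w_{k_0+N}/w_{k_0}$ is thus bounded below by a positive constant independent of $N$. Hence, for large $N$ and then large $\varrho$ or $k_*$, the block at $k_0$ is good, with strict inequalities. This persists for nearby data.

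Now choose $p''\in(p-\delta',p)$, so that $\spr A(p'')<1$. Take a small interval $[\underline s,\bar s]\subset(p-\delta',p)$ around $p''$. If $(h_k)$ did not rise at an index with $h_k\in[\underline s,\bar s]$, the induction in Step 1 would give $w_{k+N}>e^{-2}w_k$ along a block close to $p''$. For large $N$ and small $\varepsilon$, this contradicts Lemma~\ref{le:three}(c). Lemma~\ref{le:climb} therefore gives $h_k>p-\delta'$ for all $k\ge k_0$. Step 2 then gives $h_k\le p+\delta$ for all $k\ge k_0$.
\end{proof}

\section{Application to the linearized Saint-Venant equations}\label{sec:sv}

\emph{\textbf{Motivation.}} The canal in \cite[Section 5]{SRD} is $10$\,m long, with equilibrium depth $2$\,m, velocity $1$\,m/s and friction coefficient $0.2$. The water level beyond the gate is $0.1$\,m. The design there uses $\eta=0.001$ and certifies $\tau=0.13323$\,s. We determine the marginal periods of this nominal loop for $\gamma=\eta/2=0.0005$. Time is measured in seconds.

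\subsection{The characteristic function of the sampled loop}

A power of $A(h)$ maps $\mathcal H$ into the invariant subspace of zero observer error. Nonzero eigenvalues and their multiplicities can therefore be computed on that subspace. Appendix~\ref{app} shows that there the open-loop semigroup $T$, defined by $W=0$, satisfies $\|T(t)\|\le Ce^{-0.0525t}$. It also shows that the response from rest is the convolution $U=-R*W$, where
\begin{equation}\label{R}
R^-(t):=0.0985\,e^{-0.0556t}\le R(t)\le0.1014\,e^{-0.0525t}=:R^+(t).
\end{equation}

We have $\Phi(h)=T(h)+\Psi(h)K$, where $\Psi(h)$ is the state reached from rest under $W\equiv1$. Also $KT(h)^{j-1}\Psi(h)=-\int_{(j-1)h}^{jh}R$, since this is the value at time $jh$ of the response to a unit pulse on $[0,h]$. The determinant of this rank-one perturbation \cite[Section IV.6]{Kato} is
\[
\chi(Z,h)=1-Ze^{\gamma h}K\big(I-Ze^{\gamma h}T(h)\big)^{-1}\Psi(h)=1+\sum_{j\ge1}\chi_jZ^j,\qquad\chi_j=e^{\gamma jh}\int_{(j-1)h}^{jh}R.
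\]
The eigenvalues of $A(h)$ in $|\lambda|\ge1$ are the reciprocals of the zeros of $\chi(\cdot,h)$ in $|Z|\le1$, with the same multiplicities.

\subsection{The exact sampling limit}

\begin{proposition}\label{pr:canal}
For this canal, $\Sigma=\{h_\gamma\}$ and $19<h_\gamma<26$. The period $h_\gamma$ is regular, with unimodular eigenvalue $-1$, and $\spr A(h)>1$ for all $h>h_\gamma$.
\end{proposition}

\begin{proof}
Define $\chi^\pm$ and $\chi_j^\pm$ from $R^\pm$. Then $\chi^-_j\le\chi_j\le\chi^+_j$, and
\[
\chi^\pm=1+\frac{\chi_1^\pm Z}{1-x_\pm Z},\qquad x_+=e^{-0.052h},\quad x_-=e^{-0.0551h}.
\]

\emph{The range $h\le19$.} On the closed unit disc, $\operatorname{Re}\chi^\pm$ is smallest at $Z=-1$. Comparing $\chi$ with $\frac12(\chi^++\chi^-)$ gives
\[
\operatorname{Re}\chi\ge1-\sum_{j\text{ odd}}\chi_j^++\sum_{j\text{ even}}\chi_j^-\ge1-\frac{1.95\,e^{\gamma h}}{1+e^{-0.052h}}+\frac{1.77}{1+e^{0.0556h}}.
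\]
We used $jh\le t+h$ on the $j$th interval of integration. The right side decreases with $h$ and exceeds $0.02$ at $h=19$. So $\spr A(h)<1$ for $h\le19$.

\emph{The range $h\ge26$.} For $j\ge2$ we have $jh\le2t$ on the $j$th interval. Hence
\[
\chi(-1,h)\le1-\frac{1.77\,e^{\gamma h}}{1+e^{-0.0556h}}+\frac{1.97}{1+e^{0.0515h}}.
\]
The right side decreases with $h$ and is below $-0.04$ at $h=26$.

\emph{Zeros on the unit circle for $h\ge19$.} Here $\chi_1^-\ge1.154$ and $x_-\le0.352$. For $0<\varphi<\pi$, the bound $|\sin j\varphi|\le j\sin\varphi$ gives
\begin{align*}
\frac{\operatorname{Im}\chi(e^{i\varphi},h)}{\sin\varphi}&\ge\frac{\chi_1^-}{(1+x_-)^2}-\sum_{j\ge2}j(\chi_j^+-\chi_j^-)\\
&\ge0.63-\int_{19}^\infty\Big(1+\frac t{19}\Big)e^{2\gamma t}(R^+-R^-)\,dt>0.63-0.35>0.
\end{align*}
Since $\chi(1,h)>0$, the only possible zero on the circle is $Z=-1$. Letting $\varphi\to\pi$ gives $\partial_Z\chi(-1,h)>0$, so such a zero is simple.

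\emph{Uniqueness.} The function $h\mapsto\chi(-1,h)$ is Lipschitz on $[19,26]$. Almost everywhere, its derivative is
\[
-\gamma\,\partial_Z\chi(-1,h)-(1+e^{\gamma h})\sum_{j\ge1}(-1)^{j-1}je^{\gamma jh}R(jh).
\]
The sum is at least
\[
\frac{0.0985\,x_-}{(1+x_-)^2}-\sum_{j\text{ even}}je^{\gamma jh}(R^+-R^-)(jh).
\]
The first term exceeds $0.015$ on $[19,26]$. The function $e^{\gamma t}(R^+-R^-)$ decreases for $t\ge10$, so the subtracted sum is largest at $h=19$. By the identity $\sum_{j\text{ even}}jx^j=2x^2/(1-x^2)^2$, it is less than $0.007$ there. Thus $\chi(-1,h)$ is strictly decreasing on $[19,26]$, and it has exactly one zero $p\in(19,26)$.

It follows that $\Sigma=\{p\}$ and that $p$ is regular. For $h>p$ we have $\chi(-1,h)<0<\chi(0,h)$, so $A(h)$ has an eigenvalue below $-1$. Lemma~\ref{le:spec} gives $h_\gamma=p$.
\end{proof}

Combining this with Theorems~\ref{th:stc} and~\ref{th:mf} and Proposition~\ref{pr:sharp} gives the answer for the canal.

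\begin{corollary}
Consider this canal with $\eta=0.001$, and let $\delta>0$ and $H>26$. Under the STC of \cite{SRD} with $\bar\delta$ large enough, every solution satisfies either $|h_k-h_\gamma|\le\delta$ for all large $k$ or $h_k>H$ for all large $k$. Under the rule \eqref{mf} with $\gamma=0.0005<\nu<\omega_0$, every solution satisfies $h_k\to h_\gamma$ or $h_k\to\infty$. For each rule, the first alternative occurs on the open sets of Proposition~\ref{pr:sharp}.
\end{corollary}

Here $h_\gamma/\tau>140$. We have not computed the threshold for $\bar\delta$. The first assertion therefore makes no claim about the value $\bar\delta=10^{-4}$ used in the simulations of \cite{SRD}.

\section{Concluding remarks}\label{sec:end}

When its growth exponent is large, the STC of \cite{SRD} acts as a slow regulator of the sampling period. Under the hypotheses of Theorem~\ref{th:stc}, its late inter-event times are governed by the spectrum of the periodically sampled loop, and not by the Lyapunov estimates used to design it. With a vanishing gain, the same mechanism gives the exact bound $\liminf h_k\ge h_\gamma$, using no model information beyond a lower bound on the continuous-time decay rate. Three questions remain open here: which marginal period is selected by typical data, whether regularity is needed for convergence, and how persistent disturbances change the inter-event times.

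\appendix
\section{The response of the canal}\label{app}

By \cite[Appendix A]{SRD}, the linearized canal has the form \eqref{plant} with
\[
c_1=-\gamma_2e^{bx/\ell},\quad c_2=-\gamma_1e^{-bx/\ell},\quad q=-\frac{\lambda_2}{\lambda_1},\quad\rho=\tilde\rho e^{-b},\quad b=\Big(\frac{\gamma_1}{\lambda_1}+\frac{\gamma_2}{\lambda_2}\Big)\ell.
\]
For the data of Section~\ref{sec:sv}, $\ell=10$ and
\[
\lambda_{1,2}=\sqrt{19.62}\pm1,\qquad\gamma_{1,2}=0.1\mp\frac{0.05}{\sqrt{19.62}},\qquad\tilde\rho=\frac{2-3.8\lambda_1}{2+3.8\lambda_2}.
\]
Put $a_1=\gamma_2\ell/\lambda_1$, $a_2=\gamma_1\ell/\lambda_2$, $a_0=a_1a_2$, $a_3=|q|a_2+|\tilde\rho|a_1$ and $b_0=-\ln(\tilde\rho q)$. To five decimals,
\[
t_F=4.75773,\quad\omega_0=0.15399,\quad\tilde\rho q=0.78291,\quad b_0=0.24474,\quad a_0=0.05302,\quad a_3=0.41745.
\]

Start from rest and take Laplace transforms in time. Let $Y(s)$ be the transform of $\hat\beta(\ell,\cdot)$, so that $v(0,s)=e^{-s\ell/\lambda_2}Y(s)$. By \eqref{target}, $d=(1-\rho qe^{-st_F})Y$. With $\xi=x/\ell$, define $\bar u=-e^{-b\xi-sx/\lambda_2}u/v(0,s)$ and $\bar v=e^{-sx/\lambda_2}v/v(0,s)$. Then \eqref{plant} becomes
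\[
\bar u'=-(st_F+b)\bar u+a_1\bar v,\quad\bar v'=-a_2\bar u,\quad\bar u(0)=|q|,\quad\bar v(0)=1,\quad W=\big(\bar v(1)-|\tilde\rho|\bar u(1)\big)Y.
\]
Let $E_i(\xi)=\sum_{j\ge0}(-a_0\xi(1-\xi))^j/(j!\,(j+i)!)$ for $i=0,1$. Successive approximation in the off-diagonal terms gives
\begin{align*}
\bar v(1)&=1-\int_0^1e^{-(st_F+b)\xi}\big(|q|a_2E_0+a_0(1-\xi)E_1\big)\,d\xi,\\
\bar u(1)&=|q|e^{-(st_F+b)}+\int_0^1e^{-(st_F+b)\xi}\big(a_1E_0-|q|a_0\xi E_1\big)\,d\xi.
\end{align*}
Therefore
\[
U=W-d=-Y\int_0^1e^{-(st_F+b)\xi}\psi(\xi)\,d\xi,\qquad\psi=a_3E_0+a_0\big(1-(1+\tilde\rho q)\xi\big)E_1.
\]
Expand $(1-\rho qe^{-st_F})^{-1}$ as a geometric series and use $\omega_0t_F=b+b_0$. In the time domain this gives $U=-\Lambda*d$, where
\[
\Lambda(t)=t_F^{-1}e^{-\omega_0t}e^{b_0\xi}\psi(\xi),\qquad\xi=\text{the fractional part of }t/t_F.
\]

Since $a_0\xi(1-\xi)<0.0133$, the alternating series for $E_0$ and $E_1$ give
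\[
\big|\psi(\xi)-(0.47047-0.11667\,\xi+0.02213\,\xi^2)\big|\le0.0004\qquad(0\le\xi\le1).
\]
Comparison with the Taylor polynomials of $e^{-b_0\xi}$ of degrees two and three yields $0.469\le e^{b_0\xi}\psi(\xi)\le0.482$. Hence
\[
0.0985\,e^{-\omega_0t}\le\Lambda(t)\le0.1014\,e^{-\omega_0t}.
\]
From $d=W+\Lambda*d$ we get $U=-R*W$ with $R=\sum_{j\ge1}\Lambda^{*j}$. For the kernel $ce^{-\omega_0t}$, this series sums to $ce^{-(\omega_0-c)t}$. Convolution preserves the order of nonnegative kernels, so \eqref{R} follows.

Finally, let $W=0$ and let $z(0)$ have zero observer error. Then $d=-f-R*f$ with $f(t)=KS(t)z(0)$, so $|d(t)|\le Ce^{-0.0525t}\|z(0)\|$. The bound on $T(t)$ follows from \eqref{voc} and from \eqref{iss} with $\nu=0.1$.

\end{document}
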